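# A Sharp Drift Threshold for Stabilising Optimal Dividends with a Bounded Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion risk model with drift $\mu$, an insurer pays dividends at a rate in $[0,u_0]$ and maximises discounted dividends less a running penalty, without stopping at ruin. Dudziak and Schmidli charged the penalty $1$ while the drawdown exceeds a level $d$, and noted that the optimal drawdown grows without bound if $\mu<u_0$. We determine how far this can be repaired by penalties with values in $[0,1]$ that may depend on the whole past of the surplus, but not directly on the dividends. The answer is an explicit critical drift $\mu^*\in(0,u_0)$, independent of $d$. If $\mu\le\mu^*$, every optimal strategy under every such penalty leads to certain ruin. If $\mu>\mu^*$, it suffices to waive the original penalty at suitable times. An optimal strategy then exists, and under each one the surplus grows linearly and the drawdown has a uniformly bounded exponential moment.

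**Keywords:** Drawdown; Optimal Dividends; Path-Dependent Penalty; Stability

**Classification:** Primary 91B05; Secondary 91G05, 93E20, 60J60

## 1 Introduction

### 1.1 Problem Formulation

A penalty on large drawdowns is meant to make an insurer retain earnings after a run of losses. It can only do so while the insurer has something to gain from a recovery. Once a bounded penalty looks unavoidable for a long time, the shareholders may as well take the money. It is therefore natural to ask whether any penalty of a given height can keep an optimising insurer stable.

The dividend problem goes back to De Finetti [6]; for bounded rates see [1]. Penalty payments in place of ruin are studied in [15], and shareholder value is weighed against stability in [2]. The time spent in critical drawdown is minimised in [4, 5, 14]. Dudziak and Schmidli [8] maximise dividends less this time. Their optimal strategy pays the maximal rate $u_0$ outside a bounded interval of drawdowns. If the drift $\mu$ is smaller than $u_0$, the drawdown therefore grows at speed $u_0-\mu$. They point out this defect in their conclusion, and suggest stopping at ruin or letting the penalty depend on the size of the drawdown. Here we keep their model and the height of their penalty, and vary everything else about the penalty.

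Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $\mu,\sigma,u_0,\beta,r>0$ and an initial drawdown $z\ge0$. Let $\mathcal U$ be the set of progressively measurable processes with values in $[0,u_0]$. For $U\in\mathcal U$, the surplus, its maximum and its drawdown are
$$X^U(t)=\mu t+\sigma W(t)-\int_0^tU(s)\,ds,\qquad M^U(t)=z\vee\sup_{s\le t}X^U(s),\qquad \Delta^U=M^U-X^U .$$
We often omit the superscript.

A *functional* is a process on the path space $C[0,\infty)$ that is progressively measurable for the filtration of the coordinate process $X$. A *penalty* is a functional $P$ with values in $[0,1]$. A strategy is *optimal* for $P$ if it maximises
$$v_P^U=\mathbb E\Big[\int_0^\infty e^{-rt}\big(\beta U(t)-P(t,X^U)\big)\,dt\Big].$$
The choice $P(t)=\mathbf 1_{\{\Delta(t)>d\}}$ gives the value function $v(z)$ of [8]. A *waiver* is a $\{0,1\}$-valued penalty with $P(t)\le\mathbf 1_{\{\Delta(t)>d\}}$. We call $U$ *stable* if
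$$\liminf_{t\to\infty}X^U(t)/t>0\ \text{ a.s.}\qquad\text{and}\qquad \sup_{t\ge0}\mathbb E\big[e^{\lambda\Delta^U(t)}\big]<\infty\ \text{ for some }\lambda>0 .$$

Put $b=\beta u_0$ and $\varepsilon=r\beta^2\sigma^2/2$. For $a=(a_1,a_0,a_2)$ with $0<a_1<a_0<a_2<1$, let
$$m(y)=\exp\Big\{\frac{(y-b)^2-2(y-a_0)^+}{2\varepsilon}\Big\},\qquad \Gamma(a)=\varepsilon\,\frac{m(a_1)/a_1+m(a_2)/(1-a_2)}{\int_{a_1}^{a_2}m(y)\,dy}.$$
The *critical drift* is
$$\mu^*=u_0\,\frac{\gamma}{1+\gamma},\qquad \gamma=\inf_a\Gamma(a).\tag{1.1}$$
It lies in $(0,u_0)$ and depends on neither $\mu$, $d$ nor $z$. We prove the following dichotomy.

- If $\mu\le\mu^*$, then under every penalty every optimal strategy leads to certain ruin, and the drawdown grows at speed at least $\mu^*-\mu$ (Theorem 3.1).
- If $\mu>\mu^*$, then for every $d>0$ there is a waiver for which optimal strategies exist and are all stable. It changes the value $v(z)$ by as little as we please (Theorem 4.3).

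The speed $\mu^*-\mu$ in the first case is also sharp.

The method is borrowed from contract theory. The use of the continuation value as a state variable, and of its sensitivity to the surplus as an incentive, is due to Sannikov [13] and DeMarzo and Sannikov [7]. The pauses in Section 4 adapt the suspension phases of Zhu [16] and Grochulski and Zhang [9]. Those papers maximise a principal's discounted profit. What is added here is the sharp almost sure threshold for bounded penalties, and its attainment by a waiver.

### 1.2 First Results and Verification Theorem

Let $\mathbb Q$ be the law of $X^0$. By Girsanov's theorem, the law of any $X^U$ is equivalent to $\mathbb Q$ on each finite time interval. We may thus construct functionals under $\mathbb Q$, and the equations they satisfy carry over to every $X^U$.

We will repeatedly use that a continuous martingale $N$ with $\mathbb E[N(t)^2]\le C(1+t)$ satisfies
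$$\sup_{s\le t}|N(s)|=o(t)\quad\text{a.s.}\tag{1.2}$$
This follows from Doob's inequality and the Borel–Cantelli lemma along $t=2^n$.

**Lemma 1.1.** *For each $L>0$ there is a constant $C_L$ such that, for every $U\in\mathcal U$, almost surely*
$$\int_0^t\mathbf 1_{\{\Delta(s)\le L\}}\,ds\le C_LM(t)+o(t).$$

*Proof.* Let $f(x)=((L+1-x)^+)^n$, where $n\ge3$ and $\sigma^2(n-1)/2\ge1+u_0(L+1)$. Then $\frac{\sigma^2}2f''+(u-\mu)f'\ge\mathbf 1_{[0,L]}$ on $[0,\infty)$ for all $u\in[0,u_0]$. Since $M$ grows only when $\Delta=0$, Itô's formula gives
$$\int_0^t\mathbf 1_{\{\Delta\le L\}}\,ds\le f(0)+|f'(0)|M(t)+\sigma\int_0^tf'(\Delta)\,dW .$$
Now apply (1.2). □

For a general penalty, the following equation replaces the Hamilton–Jacobi–Bellman equation.

**Definition 1.2.** A pair $(Y,Z)$ of functionals *represents* $P$ if, $\mathbb Q$-almost surely, $Y$ is continuous with values in $[0,1]$, $Z$ is locally square integrable in time, and
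$$dY=r\big(Y-P-u_0(Z\wedge\beta)\big)\,dt-rZ\,(dX-\mu\,dt).\tag{1.3}$$

One should read $Y/r$ as the least remaining cost of penalties and forgone dividends. Then $Z$ is the amount by which a unit of surplus lowers this cost.

**Lemma 1.3.** *Every penalty is represented by some pair.*

*Proof.* We use a result of Briand and Hu [3]; see also [12]. In the filtration of a Brownian motion $B$, let $f(t,y,q)$ be progressively measurable and Lipschitz in $(y,q)$. Suppose that $f(t,0,0)$ is bounded and that $y\mapsto f(t,y,q)+ry$ is non-increasing. Then $-dY=f(t,Y,q)\,dt-q\,dB$ has a solution on $[0,\infty)$ with $Y$ bounded and continuous and $q$ locally square integrable. Under $\mathbb Q$, equation (1.3) has this form with $B=(X-\mu t)/\sigma$ and $q=-r\sigma Z$.

It remains to show that $0\le Y\le1$. Write $u_0(Z\wedge\beta)=\nu Z$ with $\nu\in[0,u_0]$. Under the measure that gives $X$ the drift $\mu-\nu$ on $[0,T]$, $Y(t)$ is the conditional expectation of
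$$\int_t^Tre^{-r(s-t)}P(s)\,ds+e^{-r(T-t)}Y(T).$$
Letting $T\to\infty$ gives the bounds. □

**Theorem 1.4 (Verification Theorem).** *Let $(Y,Z)$ represent $P$. Then $\sup_Uv_P^U=(\beta u_0-Y(0))/r$. A strategy $U$ is optimal if and only if, along $X^U$ and $dt\otimes\mathbb P$-almost everywhere,*
$$U=0\ \text{ on }\{Z>\beta\},\qquad U=u_0\ \text{ on }\{Z<\beta\}.$$
*Moreover, $\mathbb E\int_0^tZ^2\,ds\le C(1+t)$ for every $U\in\mathcal U$.*

*Proof.* Put $u^*=u_0\mathbf 1_{\{Z<\beta\}}$ and $k=|Z-\beta|\,|U-u^*|$. Along $X^U$, equation (1.3) reads
$$dY=r\big(Y-P-\beta(u_0-U)+k\big)\,dt-r\sigma Z\,dW.\tag{1.4}$$
The drift is at least $-r(1+b)$. Itô's formula for $Y^2$ and localisation therefore give $r^2\sigma^2\,\mathbb E\int_0^tZ^2ds\le1+2r(1+b)t$. Applying the formula to $e^{-rt}Y$ yields
$$\mathbb E\int_0^Te^{-rt}\big(P+\beta(u_0-U)\big)dt=\frac{Y(0)-e^{-rT}\mathbb E[Y(T)]}r+\mathbb E\int_0^Te^{-rt}k\,dt.\tag{1.5}$$
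Hence $v_P^U=(\beta u_0-Y(0))/r-\mathbb E\int_0^\infty e^{-rt}k\,dt$. It remains to show that the last term can be made arbitrarily small.

Fix $T$. Choose $[0,u_0]$-valued simple functionals $u_n$ converging to $u^*$ in $L^2(dt\otimes\mathbb Q)$ on $[0,T]$, and set $u_n=u_0$ after $T$. The feedback equation $U_n(t)=u_n(t,X^{U_n})$ can be solved step by step, so $U_n\in\mathcal U$. On $[0,T]$, the law of $X^{U_n}$ has a density $D_n$ with $\mathbb E_{\mathbb Q}[D_n^2]\le e^{u_0^2T/\sigma^2}$.

Let $I_n=\int_0^T|Z-\beta|\,|u_n-u^*|\,dt$. By the Cauchy–Schwarz inequality and dominated convergence, $\mathbb E_{\mathbb Q}[I_n^2]\to0$. Thus $\mathbb E_{\mathbb Q}[D_nI_n]\to0$, and (1.5) gives
$$\liminf_{n\to\infty}v_P^{U_n}\ge\big(\beta u_0-Y(0)-e^{-rT}\big)/r .$$
Let $T\to\infty$. □

## 2 Properties of the Critical Drift

### 2.1 A Differential Equation

The lower bound and the construction both rest on the following function. We write $g^-=\max\{-g,0\}$.

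**Lemma 2.1.** *There are $\rho\in(0,1)$, points $0<y_1<y_0<y_2<1$ and a continuous, non-increasing, piecewise $C^1$ function $g$ on $[0,1]$, vanishing exactly at $y_0$, such that $G(y)=yg(y)+g(y)^-$ satisfies*

1. *$G\le\rho$ on $[0,1]$, with equality at $y_1$ and $y_2$;*
2. *$\varepsilon g'-bg+G\le\rho-1$ on $[0,1]$, with equality on $[y_1,y_2]$.*

*At a kink, $g'$ may be either one-sided derivative. Moreover, $b^2\rho^2+4\varepsilon\rho<1$.*

*Proof.* Let $R=\sqrt{b^2\rho^2+4\varepsilon\rho}$, and let $\bar\rho$ be the largest $\rho\le1$ with $R\le1$. For $0<\rho\le\bar\rho$ put
$$y_1=\frac{R+b\rho}2,\qquad y_2=1-\frac{R-b\rho}2 .$$
Then $y_2-y_1=1-R$ and $y_1(1-y_2)=\varepsilon\rho$. On $[y_1,1]$, let $g$ solve the Lipschitz equation
$$\mathcal Eg:=\varepsilon g'-bg+yg+g^-+1-\rho=0,\qquad g(y_1)=\rho/y_1 .$$

The function $F(\rho)=g(y_2)+\rho/(1-y_2)$ is continuous. We have $F(\bar\rho)>0$. Indeed, either $y_1=y_2$, or $\bar\rho=1$, in which case $0$ is a solution and $g$ stays positive.

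As $\rho\downarrow0$, we have $y_1\to0$ and $y_2\to1$, while $\rho/y_1=(1-y_2)/\varepsilon$ and $\rho/(1-y_2)=y_1/\varepsilon$ tend to $0$. So $F(\rho)\to g_0(1)$, where $g_0$ solves the equation for $\rho=0$ with $g_0(0)=0$. Since $g_0'=-1/\varepsilon$ at every zero, $g_0(1)<0$. We can therefore fix $\rho\in(0,\bar\rho)$ with $F(\rho)=0$. In particular, $R<1$.

The inequality $G\le\rho$ means $\underline g\le g\le\bar g$, where $\bar g=\rho/y$ and $\underline g=-\rho/(1-y)$. We compute
$$\mathcal E\bar g=1-\frac{b\rho}y-\frac{\varepsilon\rho}{y^2},\qquad \mathcal E\underline g=1+\frac{b\rho}{1-y}-\frac{\varepsilon\rho}{(1-y)^2}.$$
The first expression changes sign only at $y_1$, from negative to positive. The second changes sign only at $y_2$, from positive to negative. Since $g(y_1)=\bar g(y_1)$, comparison gives $g\le\bar g$ on $[y_1,1]$. Since $g(y_2)=\underline g(y_2)$, comparison in both directions from $y_2$ gives $g\ge\underline g$ on $[y_1,1)$. This proves (1) and (2) on $[y_1,1]$.

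Next, $g'(y_1)=\bar g'(y_1)<0$. Wherever $g\le0$, we have $\varepsilon g'=\rho-1+(b+1-y)g<0$. At a first zero of $g'$ we would thus have $g>0$, and then $\varepsilon g''=-g<0$, which is impossible. So $g$ is strictly decreasing on $[y_1,1]$ and has a single zero $y_0\in(y_1,y_2)$.

Finally, $b\rho<y_1$, and we set $g(y)=\rho/\max\{y,b\rho\}$ on $[0,y_1]$. On $[b\rho,y_1]$ we have $G=\rho$ and $\mathcal Eg=\mathcal E\bar g\le0$. On $[0,b\rho]$ we have $g=1/b$, so (1) and (2) both reduce to $y/b\le\rho$. □

From now on $\rho,y_0,y_1,y_2$ and $g$ are fixed, and $H(y)=\int_{y_0}^yg(x)\,dx\le0$. Note that
$$(y-p)g(y)\le G(y)\quad\text{for all }p\in[0,1],\quad\text{with equality for }p=\mathbf 1_{\{y>y_0\}}.\tag{2.1}$$

### 2.2 Size of the Critical Drift

**Lemma 2.2.** *The infimum in (1.1) is attained at $(y_1,y_0,y_2)$, and $\mu^*=u_0(1-\rho)$.*

*Proof.* For any $a$ we have $\varepsilon m'=(y-b-\mathbf 1_{\{y>a_0\}})m$. By (2.1) and Lemma 2.1(2), $\varepsilon(mg)'\le(\rho-1)m$. Integrating and using Lemma 2.1(1), we find
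$$(1-\rho)\int_{a_1}^{a_2}m\,dy\le\varepsilon m(a_1)g(a_1)-\varepsilon m(a_2)g(a_2)\le\varepsilon\rho\Big(\frac{m(a_1)}{a_1}+\frac{m(a_2)}{1-a_2}\Big).$$
For $a=(y_1,y_0,y_2)$, all these inequalities are equalities. Hence $\gamma=(1-\rho)/\rho$. □

**Proposition 2.3.**

1. *We have $\beta^2(u_0-\mu^*)(u_0-\mu^*+2r\sigma^2/u_0)<1$. In particular, $\mu^*>(u_0-1/\beta)^+$.*
2. *Let $r\sigma^2\to0$ with $\beta$ and $u_0$ fixed. If $\beta u_0\ge1$, then $\mu^*\to u_0-1/\beta$. If $\beta u_0<1$, then*
$$r\sigma^2\log\mu^*\to-\frac{(1-\beta^2u_0^2)^2}{4\beta^2}.$$
3. *As a function of $\beta$, $\mu^*$ is upper semicontinuous and tends to $0$ as $\beta\downarrow0$.*

*Proof.* Part (1) restates $b^2\rho^2+4\varepsilon\rho<1$. For the other parts put $\varphi=\varepsilon\log m$.

If $b\ge1$, then $\varphi$ is strictly decreasing, and Laplace's method gives $\Gamma(a)\to(b-a_1)/a_1$ as $\varepsilon\to0$. Letting $a_1\uparrow1$ shows $\limsup\mu^*\le u_0-1/\beta$. Part (1) gives the reverse bound.

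Now let $b<1$ and $\omega=(1-b^2)^2/8$. For $a_1=b$ and $a_0=b+(1-b^2)/2$ we have $\varphi(a_1)=\varphi(1)=0$ and $\varphi(a_0)=\omega$. Laplace's method, followed by $a_2\uparrow1$, gives $\limsup\varepsilon\log\gamma\le-\omega$.

Conversely, for any $a$,
$$\Gamma(a)\ge\varepsilon\max\{m(a_1),m(a_2)\}\big/\max_{[a_1,a_2]}m .$$
The function $\varphi$ is convex on $[a_1,a_0]$ and decreasing on $[a_0,1]$. If its maximum is at $a_1$, then $\Gamma(a)\ge\varepsilon$. Otherwise the maximum is at $a_0$, and $x=a_0-b\in(0,1)$. In this case
$$\varphi(a_0)-\varphi(a_1)\le\frac{x^2}2,\qquad \varphi(a_0)-\varphi(a_2)\le\varphi(a_0)-\varphi(1)=\frac{(1-x)^2-b^2}2 .$$
The first bound increases in $x$, the second decreases, and both equal $\omega$ at $x=(1-b^2)/2$. So $\gamma\ge\varepsilon e^{-\omega/\varepsilon}$, which completes the proof of (2).

For (3), note that $\gamma$ is an infimum of continuous functions of $\beta$. For $a=(\frac14,\frac12,\frac34)$ and $\beta\downarrow0$, the function $\varphi$ converges uniformly to a continuous limit with values $\frac1{32},\frac18,\frac1{32}$ at these three points. Since also $\varepsilon\to0$, we get $\Gamma(a)\to0$. □

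## 3 A Lower Bound for All Penalties

To deter dividends, a penalty needs $Z\ge\beta$, and this makes $Y$ fluctuate. Since $Y$ cannot leave $[0,1]$, deterrence cannot be kept up all the time. The next theorem quantifies this.

**Theorem 3.1.** *Let $P$ be any penalty and let $U$ be optimal for $P$. Then*
$$\liminf_{t\to\infty}\frac1t\int_0^tU(s)\,ds\ge\mu^*\quad\text{a.s.}$$
*If $\mu\le\mu^*$, then almost surely:*

1. *$\liminf_{t\to\infty}X^U(t)=-\infty$, so ruin is certain for every initial capital;*
2. *$\liminf_{t\to\infty}\Delta^U(t)/t\ge\mu^*-\mu$;*
3. *$t^{-1}\int_0^t\mathbf 1_{\{\Delta^U(s)>L\}}\,ds\to1$ for every $L>0$.*

*Proof.* Let $(Y,Z)$ represent $P$, and put $\alpha=1-U/u_0\in[0,1]$. By Theorem 1.4, $k=0$ in (1.4), and $Z\ge\beta$ whenever $\alpha>0$. Hence $r\sigma^2Z^2/2\ge\varepsilon\alpha$.

The function $H$ is $C^1$ and piecewise $C^2$, so Itô's formula applies:
$$dH(Y)=r\Big[(Y-P-b\alpha)g(Y)+\frac{r\sigma^2}2Z^2g'(Y)\Big]dt-r\sigma Zg(Y)\,dW.\tag{3.1}$$
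By $g'\le0$, (2.1) and Lemma 2.1, the bracket is at most
$$(1-\alpha)G+\alpha(\varepsilon g'-bg+G)\le\rho-\alpha=\frac{U-\mu^*}{u_0}.$$
Thus there is a non-decreasing process $A$ with $A(0)=0$ such that
$$\int_0^tU\,ds=\mu^*t+A(t)+\frac{u_0}r\big(H(Y(t))-H(Y(0))\big)+N(t),\tag{3.2}$$
where $N(t)=u_0\sigma\int_0^tZg(Y)\,dW$. The function $H$ is bounded, and $N(t)=o(t)$ by Theorem 1.4 and (1.2). This proves the first assertion.

Let $\mu\le\mu^*$. Then $\limsup X(t)/t\le\mu-\mu^*$, which gives (2) because $\Delta\ge-X$. It also gives $M(t)=o(t)$, so (3) follows from Lemma 1.1.

For (1), equation (3.2) shows that $X\le C+\sigma W-N$ for a constant $C$. On the event $\{\inf X>-\infty\}$, the continuous martingale $\sigma W-N$ is bounded below and therefore converges. So $X$ is bounded on this event. But $X$ has bounded drift, and the increments $W(n+1)-W(n)$ are almost surely unbounded. Hence the event has probability zero. □

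**Remark 3.2.** The probability space is arbitrary, so the theorem also covers weak solutions. An optimal strategy always exists on some space: by Girsanov's theorem, the feedback $u^*$ has a weak solution. ■

## 4 Construction of a Waiver

### 4.1 Breakdown into Two Kinds of Periods

We now read (1.3) forwards and construct $P$ together with a representing pair. While the drawdown is moderate, we use the penalty of [8] with a possibly raised critical level. When the drawdown becomes large, the insurer is put on probation, and $Y$ is steered so that (3.2) holds with $A$ growing arbitrarily slowly. The levels must be chosen so that $Y$ is continuous at every switch.

Fix $d>0$ and $\eta>0$. Let $\theta>0$ solve $\sigma^2\theta^2/2+(\mu+u_0)\theta=r$. Put $d_1=d+K$ and $d_2=d+2K$, where $K>z$ is so large that
$$2e^{-\theta K}\le\min\{y_1,1-y_2\},\qquad \frac{\cosh(\theta z)}{\cosh(\theta d_2)}\le r\eta.\tag{4.1}$$

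**Lemma 4.1.** *For each $c\in[d,d_2]$, the problem*
$$\frac{\sigma^2}2\ell''-\mu\ell'+u_0\min\{\ell',r\beta\}-r\ell=-r\mathbf 1_{\{x>c\}},\qquad \ell'(0)=0,\quad\ell(d_2)=y_0,\tag{4.2}$$
*has a unique $C^1$ and piecewise $C^2$ solution $\ell_c$ on $[0,d_2]$, and $0\le\ell_c\le1$. There is a Borel map $y\mapsto c(y)$ from $[y_1,y_2]$ to $[d,d_2]$ with $\ell_{c(y)}(d_1)=y$.*

*Proof.* The initial value problem with $\ell(0)=\xi$ and $\ell'(0)=0$ has a unique solution, which is continuous in $(\xi,c)$. The difference $w$ of two solutions with the same $c$ and $\xi>\tilde\xi$ satisfies
$$\mathcal Lw:=\frac{\sigma^2}2w''+(\nu-\mu)w'-rw=0$$
for some measurable $\nu$ with values in $[0,u_0]$. With a positive integrating factor $p$, this reads $(pw')'=2rpw/\sigma^2$. So $w$ is increasing and $w(d_2)\ge\xi-\tilde\xi$. Hence exactly one $\xi$ gives $\ell(d_2)=y_0$, and it depends continuously on $c$.

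The same integrating factor gives a maximum principle. If $\mathcal Lw\ge0$, then $w$ has no positive maximum at an interior point, nor at $0$ if $w'(0)=0$. Choose $\nu$ now so that $u_0\min\{\ell_c',r\beta\}=\nu\ell_c'$. Then $\mathcal L\ell_c=-r\mathbf 1_{\{x>c\}}$, and the principle applied to $-\ell_c$ and $\ell_c-1$ gives $0\le\ell_c\le1$.

The function $\chi(x)=e^{-\theta(x-d)}+e^{-\theta(d_2-x)}$ satisfies $\mathcal L\chi\le0$ for every such $\nu$, and $\chi\ge1$ at $d$ and $d_2$. On $(d,d_2)$, each of $\ell_{d_2}$ and $1-\ell_d$ solves its equation $\mathcal Lw=0$. Both are therefore at most $\chi$. Since $\chi(d_1)=2e^{-\theta K}$, condition (4.1) gives $\ell_{d_2}(d_1)\le y_1$ and $\ell_d(d_1)\ge y_2$.

Let $c(y)$ be the smallest $c$ with $\ell_c(d_1)=y$. It exists by continuity and is monotone in $y$. □

### 4.2 Form of the Waiver

Since $G(y_1)=G(y_2)=\rho$, we can choose $\delta>0$ such that $y_1+\delta<y_0<y_2-\delta$ and
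$$u_0\frac{r\sigma^2}2\big((\beta+\delta)^2-\beta^2\big)\sup|g'|\le\eta,\qquad u_0(\rho-G)\le\eta\ \text{ on }[y_1,y_1+\delta]\cup[y_2-\delta,y_2].\tag{4.3}$$
We alternate between two kinds of periods, beginning with an ordinary period with level $c=d$.

**Ordinary period with level $c$.** We set
$$P=\mathbf 1_{\{\Delta>c\}},\qquad Y=\ell_c(\Delta),\qquad Z=\ell_c'(\Delta)/r .$$
The period ends when $\Delta$ reaches $d_2$. At that moment $Y=y_0$, and probation begins.

**Probation.** We set $P=\mathbf 1_{\{Y>y_0\}}$ and switch between two modes, beginning with the first.

- *Monitoring.* Here $Z=\beta+\delta$ and
$$dY=r(Y-P-b)\,dt-r(\beta+\delta)(dX-\mu\,dt),\tag{4.4}$$
until $Y$ reaches $y_1$ or $y_2$.
- *Pause.* Here $Z=0$ and $dY=r(Y-P)\,dt$. Thus $Y$ rises from $y_1$ to $y_1+\delta$ with $P=0$, or falls from $y_2$ to $y_2-\delta$ with $P=1$. Then monitoring resumes.

Probation ends as soon as $\Delta$ reaches $d_1$. An ordinary period with level $c(Y)$ follows.

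**Lemma 4.2.** *This defines a waiver $P$, represented by $(Y,Z)$. An optimal strategy for $P$ exists. Every optimal strategy has $U=0$ during monitoring and $U=u_0$ during pauses.*

*Proof.* Under $\mathbb Q$, equation (4.4) has a constant non-zero diffusion coefficient and a Borel drift that is bounded on $[y_1,y_2]$. It therefore has a unique strong solution [17], so $Y$ is a functional of $X$. The switching times do not accumulate, because $\Delta$ is continuous and a completed pause has one of two fixed positive lengths.

By Lemma 4.1, $Y$ is continuous with values in $[0,1]$. Equation (1.3) holds on probation by definition. In ordinary periods it follows from Itô's formula and (4.2), where $\ell_c'(0)=0$ removes the term in $dM$. Since $c\ge d$, and $\Delta\ge d_1>d$ on probation, $P$ is a waiver. Theorem 1.4 gives the form of the optimal strategies.

For existence, we need a strong solution of $dX=(\mu-u^*(t,X))\,dt+\sigma\,dW$. Girsanov's theorem gives a weak solution, so by the Yamada–Watanabe theorem [10, Section 5.3] it suffices to prove pathwise uniqueness. We argue period by period. On probation, $u^*$ is constant between switching times, and uniqueness is clear.

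In an ordinary period, $c$ is known at the start, and $\Delta$ solves a reflected equation with diffusion coefficient $\sigma$ and bounded Borel drift, stopped at $d_2$. Its law is unique by Girsanov's theorem. We use the standard argument of [11, Section IX.3]. Two solutions driven by the same $W$ differ by a continuous process of finite variation. Their maximum, stopped at $d_2$, is therefore again a solution. It has the same law as each of them, so the two coincide. □

### 4.3 Stability

**Theorem 4.3.** *For all $d>0$, $z\ge0$ and $\eta>0$ there is a waiver $P$ with the following properties.*

1. *An optimal strategy exists, and $v(z)\le\sup_Uv_P^U\le v(z)+\eta$.*
2. *Every optimal strategy satisfies $\limsup_{t\to\infty}\Delta^U(t)/t\le(\mu^*-\mu)^++\eta$ almost surely.*
3. *If $\mu>\mu^*$, every optimal strategy is stable.*

*Proof.* If $\mu>\mu^*$, we first decrease $\eta$ so that $\eta<\mu-\mu^*$. Let $P$ be the waiver of Section 4.2.

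(1) Existence was shown in Lemma 4.2. The waiver agrees with $\mathbf 1_{\{\Delta>d\}}$ until the first time $\tau$ at which $\Delta=d_2$. For every $U$, the process $e^{-rt}\cosh(\theta\Delta(t))$ is a supermartingale. Hence $\mathbb E[e^{-r\tau}]\le r\eta$ by (4.1). So the waiver raises the value of each strategy by an amount in $[0,\eta]$.

(2) Let $U$ be optimal, and define
$$V=\Delta\ \text{ in ordinary periods},\qquad V=\Delta-\frac{u_0}rH(Y)\ \text{ on probation}.$$
Then $V\ge\Delta$. Since $H(y_0)=0$, $V$ is continuous at the start of probation. At its end, $V$ can only jump downwards. Between jumps, its diffusion coefficient is bounded in absolute value by a constant $\bar\sigma$.

On probation, $M$ is constant, and we compute the drift of $V$ from (3.1). During monitoring, $U=0$ and $\alpha=1$, and equality holds in (2.1) and Lemma 2.1(2). The drift is then
$$-\mu-u_0\Big[\rho-1+\frac{r\sigma^2}2\big((\beta+\delta)^2-\beta^2\big)g'(Y)\Big].$$
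During a pause, $U=u_0$ and $Z=0$, and the drift is $u_0-\mu-u_0G(Y)$. By (4.3) and Lemma 2.2, the drift in both modes is at most $-\kappa$, where
$$\kappa=\mu-\mu^*-\eta .$$
Each probation starts from $V=d_2$, and $V\le d_2$ in ordinary periods. If $\tilde N$ denotes the martingale part of $V$, it follows that
$$\Delta(t)\le d_2+\kappa^-t+2\sup_{s\le t}|\tilde N(s)|.\tag{4.5}$$
Together with (1.2), this proves (2).

(3) Now $\kappa>0$. Put $\lambda=\kappa/\bar\sigma^2$ and $\Phi=\cosh(\lambda V)$. The reflection does not contribute to $\Phi$, because $M$ grows only when $V=0$. The jumps of $\Phi$ are downwards. On probation, the drift of $\Phi$ is at most
$$-\lambda\kappa\sinh(\lambda V)+\tfrac12\lambda^2\bar\sigma^2\cosh(\lambda V)\le\lambda\kappa-\tfrac12\lambda\kappa\,\Phi .$$
In ordinary periods, $\Phi$ and its drift are bounded. So the drift is at most $C-\lambda\kappa\Phi/2$ at all times, for some constant $C$. Itô's formula for $e^{\lambda\kappa t/2}\Phi(t)$, localisation and Fatou's lemma give
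$$\mathbb E\big[e^{\lambda\Delta(t)}\big]\le2\,\mathbb E[\Phi(t)]\le2\cosh(\lambda z)+\frac{4C}{\lambda\kappa}.$$

In ordinary periods the drift of $V$ is at most $u_0$, and $\Delta\le d_2$. Therefore
$$0\le V(t)\le z-\kappa t+(\kappa+u_0)\int_0^t\mathbf 1_{\{\Delta\le d_2\}}\,ds+M(t)+o(t).$$
By Lemma 1.1, $\liminf M(t)/t>0$. By (4.5), $\Delta(t)=o(t)$. Hence $\liminf X(t)/t>0$ almost surely. □

The construction has a simple interpretation. Under the penalty of [8], a long run of losses drives $Y$ towards $1$, where nothing is left to lose. The waiver stops $Y$ at $y_2$. A pause with $P=1$ then acts as a sentence of fixed length, after which retained earnings are again worth more to the insurer than dividends.

The two theorems also settle the case of penalties capped by a function of the drawdown, for which only the limiting height of the cap matters. Write $\mu^*(\beta)$ to show the dependence on $\beta$, and set $\mu^*(0)=0$.

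**Corollary 4.4.** *Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing with limit $\psi(\infty)\in(0,\infty]$. There is a functional $P$ with $0\le P\le\psi(\Delta)$ for which optimal strategies exist and are all stable if and only if $\mu>\mu^*(\beta/\psi(\infty))$. In particular, every unbounded $\psi$ suffices, however slowly it grows.*

*Proof.* Multiplying a penalty by $h>0$ has the same effect on optimal strategies as replacing $\beta$ by $\beta/h$. Necessity thus follows from Theorem 3.1 if $\psi(\infty)<\infty$, and it is trivial otherwise. Conversely, Proposition 2.3(3) gives $h\in(0,\psi(\infty))$ with $\mu>\mu^*(\beta/h)$. Choose $d$ with $\psi(d)\ge h$, and take $h$ times the waiver of Theorem 4.3 for the weight $\beta/h$. □

## 5 Numerical Examples

We take the parameters of the simulations in [8], namely $\mu=3$, $u_0=4$, $\sigma=2$, $r=0.2$ and $\beta=0.15$. Under the original penalty, the optimal drawdown grows at speed $1$.

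Here $b=0.6$ and $\varepsilon=0.009$. For $a=(0.6,0.9,0.99)$ we find $m(a_1)=1$, $m(a_0)=e^5$ and $m(a_2)=e^{-1.55}$. On $[a_1,a_0]$ we have $\varepsilon m'\le0.3\,m$, so $\int_{a_1}^{a_2}m\,dy\ge\varepsilon(e^5-1)/0.3$. Hence
$$\gamma\le\frac{0.3\,(1/0.6+100e^{-1.55})}{e^5-1}<0.047,\qquad \mu^*<0.18 .$$
A waiver thus stabilises the insurer, and one would exist for every drift $\mu\ge0.18$.

This holds even when the original penalty has no effect on the strategy. For $d=0.3$, the constant $\zeta$ of [8, Theorem 3.1] is about $0.133<\beta$. The original optimal strategy then pays $u_0$ at all times, yet Theorem 4.3 still applies.

If instead $\beta\ge0.85$, then $\beta^2(u_0-\mu)(u_0-\mu+2r\sigma^2/u_0)=1.4\beta^2>1$. Proposition 2.3(1) gives $\mu<\mu^*$. No penalty with values in $[0,1]$ can then prevent certain ruin under an optimal strategy.

## 6 Conclusion

For surplus-dependent penalties of height one, the unbounded drawdown found in [8] can be removed exactly when $\mu>\mu^*$. In that case it is enough to waive the original penalty at suitable times, which also leaves the insurer no worse off. For $\mu\le\mu^*$, no such penalty prevents certain ruin under optimal dividends. The speed of the drawdown can then be brought arbitrarily close to $\mu^*-\mu$, and no lower.

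It matters that the penalty sees only the surplus. A supervisor who charges $\mathbf 1_{\{U>\bar u\}}$ makes the constant rate $\bar u\in[0,u_0]$ optimal whenever $\beta(u_0-\bar u)<1$, and so needs only $\mu>(u_0-1/\beta)^+$. By Proposition 2.3, $\mu^*$ is strictly larger, and the gap closes as $r\sigma^2\to0$.

Our waiver depends on all the model parameters. It gives the drawdown exponential tails, but we do not claim that the drawdown is usually below $d$. The least long-run fraction of time in critical drawdown that a waiver can achieve for $\mu>\mu^*$ remains open.
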